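# Transfer Learning for Functional Means beyond Additive Offsets: Aliasing, Randomized Grids and Phase Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the estimation of a target mean function from discretely sampled curves when, up to a smooth offset, it is an unknown transformation of a source mean function. On any fixed common grid, a choice between just two transformations can remove the entire benefit of transfer. Randomizing the grid once makes transfer possible for general families of transformations. The price is an explicit aliasing term, which no common design can reduce in the worst case. For changes of amplitude and phase, we determine the minimax rates under fixed, random, source-guided and independent designs. They contain no logarithmic gap outside one boundary case, and the four designs have different phase transitions. The proposed algorithm also adapts to the transformation and to the relevant source, and it always attains the target-only rate.

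## 1. Introduction

Mean estimation is the first step of most analyses of functional data. Cai and Yuan (2011) found its optimal rates under two sampling schemes. In a *common design* all $n$ subjects are measured at the same $m$ times. In an *independent design* each subject has its own random times. For a mean of smoothness $\alpha$, both designs reach the parametric rate $1/n$ at $m\asymp n^{1/(2\alpha)}$.

Cai, Kim and Pu (2024) brought transfer learning to this problem. They assume that the source and target means differ by an offset of smoothness $\beta$. Their rates show that, for $\beta>\alpha$, an abundant source lowers the threshold to $n^{1/(2\beta)}$ under both designs, up to logarithms. Wilk and Holzmann (2026) build confidence bands on the same assumption. Outside functional data, Du et al. (2017) and Xiang, Zhou and Yang (2026) study transfer through a specified transformation or link, and Chakraborty and Maity (2026) study adaptation to unknown source biases.

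An offset is often too rigid. Epidemic curves, a motivating example of Cai, Kim and Pu, differ between countries in size and in timing. Such amplitude and phase variation is a central feature of functional data (Härdle and Marron, 1990; Marron et al., 2015). The relation between the populations must then be learned from the target sample. Under a common design this raises a particular difficulty. The source is useful only between the target's grid points, where no target observation can check it. We determine how much transfer survives and which designs permit it.

### 1.1. Problem formulation

The target sample is
$$Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad i\le n,\ j\le m,$$
where the $X_i$ are i.i.d. measurable random functions on $[0,1]$ with mean $f$. The source sample has the same form, with $n_s$ curves of mean $f_s$ observed at $1/m_s,2/m_s,\dots,1$.

**Assumption 1.** All curves and errors are independent, and the errors are centered. In both samples, the errors and the centered curve values at each point satisfy $\mathbb P(|\cdot|\ge t)\le2e^{-t^2/2\tau^2}$. The target design is independent of the target curves and errors.

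For $s>0$, let $r$ be the largest integer below $s$. The norm $\|u\|_{C^s}$ is $\max_{i\le r}\|u^{(i)}\|_\infty$ plus the $(s-r)$-Hölder constant of $u^{(r)}$. Fix $L\ge2$ and put $\mathcal H_s=\{u:\|u\|_{C^s}\le L\}$. For $\beta\ge\alpha>0$, our model is
$$f,f_s\in\mathcal H_\alpha,\qquad f=Gf_s+\delta\quad\text{for unknown }G\in\mathcal G,\ \delta\in\mathcal H_\beta. \tag{1}$$
Here $\mathcal G$ is a family of maps $\mathcal H_\alpha\to C[0,1]$, possibly nonlinear, each $2L$-Lipschitz in the $L^2$ norm. The offset model is $\mathcal G=\{\mathrm{id}\}$.

Let $e=(e_k)_{k\ge1}$ be nonincreasing, and set $e_0=\infty$. We say that $\mathcal G$ has *profile* $e$ if, for each $k\ge1$, there is a subset $\mathcal G_k$ of size at most $2^k$ such that
$$\min_{G'\in\mathcal G_k}\ \sup_{u\in\mathcal H_\alpha}\|Gu-G'u\|_\infty\le e_k\qquad\text{for all }G\in\mathcal G. \tag{2}$$

We distinguish three kinds of common design $T_{ij}=T_j$:

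- A *fixed* grid is deterministic.
- A *random* grid is drawn once, independently of the source sample.
- A *guided* grid may be randomized and may also depend on the source sample.

Minimizing the maximal risk $\sup\mathbb E\|\hat f-f\|_{L^2}^2$ over estimators and over grids of each kind gives $\mathcal R_{\rm fix}(\mathcal G)\ge\mathcal R_{\rm ran}(\mathcal G)\ge\mathcal R_{\rm gui}(\mathcal G)$. We write $\mathcal R_{\rm ind}(\mathcal G)$ for the minimax risk when the $T_{ij}$ are i.i.d. uniform.

### 1.2. Our contribution

Put $N=mn$ and $S=m_s^{-2\alpha}+n_s^{-1}$, and define
$$\Phi(s)=\frac1n+m^{-2s}+(m^{-2\alpha}\wedge S),\qquad \Psi(s)=\frac1n+N^{-\frac{2s}{2s+1}}+\big(N^{-\frac{2\alpha}{2\alpha+1}}\wedge S\big).$$
The common-design rate of Cai, Kim and Pu is $\Phi(\beta)$. We first show that it is fragile. If one does not know whether $f=f_s$ or $f=2f_s$, the best rate on any fixed grid is the target-only rate $m^{-2\alpha}+1/n$.

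Our main result is that one random grid attains, for every family with profile $e$, the rate
$$\Phi(\beta)+A_m(e),\qquad A_m(e)=\frac1m\sum_{k=0}^m\big(e_k\wedge m^{-\alpha}\big)^2. \tag{3}$$
The *aliasing term* $A_m(e)$ charges the $k$th bit of the unknown transformation an error of height $e_k\wedge m^{-\alpha}$ on one grid cell. It does not decrease with the number of subjects. For every profile that decays at most polynomially, (3) is optimal for a least favorable family, even among guided grids.

We then solve the amplitude and phase models, in which the unknown multiplier and time warp have smoothness $\kappa$. When $S\lesssim1/n$, the parametric rate is attainable exactly when $m\gtrsim n^{1/s}$, with $s$ as follows.

| Relation | Fixed | Random | Guided | Independent |
|---|---|---|---|---|
| Amplitude | $2\alpha$ | $2\nu\wedge(2\alpha+1)$ | $2\nu$ | $2\nu$ |
| Amplitude and phase | $2\alpha$ | $2\nu\wedge(2\alpha+1-\frac1\kappa)$ | $2\nu\wedge(2\alpha+1-\frac1\kappa)$ | $2\nu$ |

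In the first row $\nu=\beta\wedge\kappa$. In the second, $\nu=\beta\wedge\kappa(\alpha\wedge1)$ and $2\alpha\kappa\ne1$. Thus a well-chosen common grid removes the aliasing caused by amplitude. Under phase variation every common grid gains less than half a derivative, however smooth the warp and offset are.

Several ingredients are classical. Random sampling as a remedy for aliasing goes back to Shapiro and Silverman (1960). Algorithm 1 combines weighted majority voting (Littlestone and Warmuth, 1994), the intersection form of Lepski's method (Goldenshluger and Nemirovski, 1997), and an online-to-batch argument (Littlestone, 1989). Entropy bounds for online prediction appear in Vovk (2006), and Doron-Arad, Mehalel and Mossel (2026) give an entropy integral for noiseless online regression. Here the voting is applied to local interpolation residuals. This makes the offset cost no bits and caps each term of (3) at $m^{-\alpha}$.

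### 1.3. Organization and notation

Sections 2 and 3 treat common and independent designs. Section 4 treats amplitude and phase, Section 5 discusses limitations, and Section 6 contains all proofs.

We write $\|\cdot\|$ for the $L^2[0,1]$ norm. Constants in $\lesssim$ and $\asymp$ never depend on sample sizes or sampling frequencies.

Throughout, $\hat f_s$ is obtained by interpolating the source grid averages with piecewise polynomials of degree $\lceil\alpha\rceil$ and projecting in $L^2$ onto the compact convex set $\mathcal H_\alpha$. It is zero if there are too few grid points. Taylor's theorem and the contraction property of projections give
$$\hat f_s\in\mathcal H_\alpha,\qquad \mathbb E\|\hat f_s-f_s\|^2\lesssim S. \tag{4}$$

## 2. Transfer through an unknown transformation under a common design

We begin with the obstruction.

**Theorem 2.1** (No transfer on a fixed grid). *Suppose $\mathcal G$ contains two linear maps $G_1,G_2$ that are bounded on $C^\alpha$. Suppose also that, for some interval $I$ and $c_0>0$, every smooth $u$ supported in $I$ satisfies $\|(G_1-G_2)u\|\ge c_0\|u\|$. Then*
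$$\mathcal R_{\rm fix}(\mathcal G)\asymp m^{-2\alpha}+1/n,$$
*even if $f_s$ is known exactly.*

The hypothesis holds for two distinct multiples of the identity. It also holds for the identity and any other smooth time warp $\gamma$: take $I$ disjoint from $\gamma(I)$.

Validation on the grid cannot help. Suppose $f=f_s$ vanishes on the grid and the target data are noiseless. The target-only fit is then zero and has hold-out loss zero, although its squared error can be of order $m^{-2\alpha}$. A hold-out comparison, such as the one in algorithm $\mathcal A_{\rm ALC}$ of Cai, Kim and Pu (2024), never strictly prefers transfer in this example.

### 2.1. Methodology and upper bound

Divide $[0,1]$ into $m$ equal cells $I_1,\dots,I_m$. The *jittered grid* draws the $T_j$ independently, with $T_j$ uniform on $I_j$. Let $\bar Y_j=n^{-1}\sum_iY_{ij}$.

Fix a degree $d$ and assume $m\ge2d+2$. For smaller $m$, the common-design minimax rates below are of order one and the zero estimator attains them. Let $W_j$ be a fixed union of $2d+2$ consecutive cells that includes $I_j$. It contains $d+1$ points $T_i$ with $i-j$ odd. Let $P_ju$ be the polynomial of degree at most $d$ interpolating $u$ at these points, and let $R_ju=u-P_ju$. With $p$ ranging over polynomials of degree at most $d$, define the seminorms
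$$|u|_\infty=\max_j\inf_p\sup_{W_j}|u-p|,\qquad |u|_2^2=\sum_j\inf_p\int_{W_j}(u-p)^2 .$$
They satisfy $|u|_2\lesssim\|u\|\wedge|u|_\infty$ and $|u|_\infty\le\|u\|_\infty$. For $s\le d$, they also satisfy $|u|_\infty\lesssim m^{-s}\|u\|_{C^s}$.

A *dictionary* is a finite list of continuous functions $g$ with weights $\pi(g)>0$ of total at most one. It contains the zero function with weight $4/5$. It may depend on the source sample.

> **Algorithm 1** (Multiscale voting on interpolation residuals).
>
> 1. Let $\hat P_j$ interpolate the values $\bar Y_i$ at the nodes of $P_j$. Put $y_j=\bar Y_j-\hat P_j(T_j)$.
> 2. Use the scales $\eta\in\{2^\ell n^{-1/2}:\ell=0,1,\dots\}$. Call $g$ *$\eta$-wrong at $i$* if $|R_ig(T_i)-y_i|>\eta$.
> 3. For cell $j$ and scale $\eta$, start from $\pi(g)$ and halve it once for each $i<j$, with $i-j$ even, at which $g$ is $\eta$-wrong.
> 4. For $x\in I_j$, let $p_\eta(x)$ be the smallest median of the numbers $R_jg(x)$ under these weights.
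> 5. Find the smallest scale $\eta'$ for which $\bigcap_{\eta\ge\eta'}[p_\eta(x)-\eta,\,p_\eta(x)+\eta]$ is nonempty. Let $\hat r(x)$ be the midpoint of this intersection.
> 6. Output $\hat f=\hat P_j+\hat r$ on $I_j$.

For all large $\eta$ no function is wrong, so $p_\eta=0$. Step 5 is therefore well defined.

For continuous $g_*$, let
$$H_{g_*}(t)=\min\{\log_2(1/\pi(g)):\ |g-g_*|_\infty\le t\},$$
where $g$ ranges over the dictionary and $\min\emptyset=\infty$.

**Theorem 2.2** (Oracle inequality on the jittered grid). *For every continuous $f$, conditionally on the source sample,*
$$\mathbb E\|\hat f-f\|^2\le C_{d,\tau}\inf_{g_*}\left\{\frac1n+|f-g_*|_2^2+\int_0^{|f|_\infty}\Big(1\wedge\frac{H_{g_*}(t)}m\Big)\,t\,dt\right\}.$$

No relation between target and source is assumed here. To apply the result to (1), put in the dictionary the functions $G\hat f_s$ for $G\in\mathcal G_k$ and $1\le k\le m$, each with weight $4^{-k}/5$.

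**Theorem 2.3** (Upper bound under a common design). *Let $d\ge\beta$. For every family with profile $e$, this estimator has maximal risk $\lesssim\Phi(\beta)+A_m(e)$. The constant does not depend on $\mathcal G$ or $e$. It suffices that (2) hold with $|\cdot|_\infty$ in place of $\|\cdot\|_\infty$.*

### 2.2. Matching lower bound

**Theorem 2.4** (Lower bound under every common design). *Suppose $e_k\ge c_0k^{-p}$ for some constants $c_0,p>0$. Then, with suprema over families of profile $e$,*
$$\sup_{\mathcal G}\mathcal R_{\rm gui}(\mathcal G)\asymp\sup_{\mathcal G}\mathcal R_{\rm ran}(\mathcal G)\asymp\Phi(\beta)+A_m(e).$$

In the worst case, the jittered grid is thus as good as a grid tailored to both the family and the source data. For $e_k=k^{-\rho}$ with $\rho>\alpha$, and $m\ge2$,
$$A_m(e)\asymp\begin{cases}m^{-2\rho},&\rho<1/2,\\ m^{-1}\log m,&\rho=1/2,\\ m^{-(2\alpha+1-\alpha/\rho)},&\rho>1/2.\end{cases} \tag{5}$$

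### 2.3. Adaptive estimation

Suppose there are $K$ source samples and a list of families $\mathcal G^{(1)},\dots,\mathcal G^{(Q)}$. Each family has its own index $\alpha$ and profile $e^{(q)}$. Form the preceding entries for every source and family, and divide the weights of those from the $q$th family by $Kq(q+1)$.

**Theorem 2.5** (Adaptive estimation under a common design). *If (1) holds for some source and the $q$th family, with $\beta\le d$, then Algorithm 1 satisfies*
$$\mathbb E\|\hat f-f\|^2\lesssim\Phi(\beta)+A_m(e^{(q)})+m^{-2\alpha-1}\log(2Kq).$$
*The other sources may be arbitrary. Whether or not any source is related, the risk is $\lesssim m^{-2s}+1/n$ whenever $f\in\mathcal H_s$ and $s\le d$.*

*Conversely, on every random grid the minimax risk is $\gtrsim m^{-2\alpha-1}(m\wedge\log K)$, even if $f$ is known to equal one of the $K$ source means.*

## 3. Transfer through an unknown transformation under an independent design

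Under an independent design the profile enters through the usual balance between entropy and sample size (Yang and Barron, 1999). We record the rate for comparison. Let
$$E_N(e)=N^{-\frac{2\alpha}{2\alpha+1}}\wedge\inf_{k\ge1}\big(e_k^2+k/N\big).$$

**Theorem 3.1** (Minimax risk under an independent design). *For every profile $e$,*
$$\sup_{\mathcal G}\mathcal R_{\rm ind}(\mathcal G)\asymp\Psi(\beta)+E_N(e).$$

Take $e_k=k^{-\rho}$ with $\alpha<\rho\le\beta$, and suppose $S\lesssim1/n$. The independent design reaches $1/n$ at $m\asymp n^{1/(2\rho)}$. By (5), the common design has the same threshold when $\rho<1/2$. When $\rho>1/2$, the least favorable family requires $m\asymp n^{1/(2\alpha+1-\alpha/\rho)}$, which is polynomially larger. The agreement between the two designs therefore has its own phase transition, at $\rho=1/2$.

## 4. Amplitude and phase variation

Fix $\kappa>1$ with $\kappa\ge\alpha$. A *warp* is a bijection $\gamma$ of $[0,1]$ with $\gamma\in\mathcal H_\kappa$ and $1/2\le\gamma'\le2$. Consider
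$$\mathcal G_{\rm A}=\{u\mapsto au:\ a\in\mathcal H_\kappa\},\qquad \mathcal G_{\rm AP}=\{u\mapsto a\cdot(u\circ\gamma):\ a\in\mathcal H_\kappa,\ \gamma\text{ a warp}\}.$$

**Theorem 4.1** (Minimax risks for amplitude and phase). *For both families, $\mathcal R_{\rm fix}\asymp m^{-2\alpha}+1/n$.*

*(a) For $\mathcal G_{\rm A}$, with $\nu=\beta\wedge\kappa$,*
$$\mathcal R_{\rm ran}\asymp\Phi(\nu)+m^{-(2\alpha+1)},\qquad\mathcal R_{\rm gui}\asymp\Phi(\nu),\qquad\mathcal R_{\rm ind}\asymp\Psi(\nu).$$

*(b) For $\mathcal G_{\rm AP}$, with $\nu=\beta\wedge\kappa(\alpha\wedge1)$,*
$$\mathcal R_{\rm ran}\asymp\mathcal R_{\rm gui}\asymp\Phi(\nu)+m^{-(2\alpha+1-1/\kappa)},\qquad\mathcal R_{\rm ind}\asymp\Psi(\nu).$$
*The one exception is $2\alpha\kappa=1$, where the common-design upper bound in (b) has an additional term $m^{-1}\log m$.*

Algorithm 1 attains the random-grid rates. The guided rate in (a) is attained by the next procedure, which uses the determinantal sampling of Ermakov and Zolotukhin (1960). See Dolbeault and Cohen (2022) for optimal random sampling of general linear spaces. In both algorithms take $d\ge\beta\vee(\alpha+\kappa)$.

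> **Algorithm 2** (Source-guided interpolation). Split $[0,1]$ into $\lfloor m/(2d+2)\rfloor$ equal intervals. On each interval, with $\mu$ its uniform distribution:
>
> 1. Let $V=\{p+q\hat f_s:\ p,q\text{ polynomials of degree}\le d\}$, with $L^2(\mu)$-orthonormal basis $v_1,\dots,v_r$.
> 2. Draw grid points $(t_1,\dots,t_r)$ with density $\det[v_a(t_b)]^2/r!$ relative to $\mu^r$.
> 3. Output the element of $V$ that interpolates the target averages at these points.

The difference between (a) and (b) has a simple cause. A multiplier leaves the narrow features of the source in place, so a grid can be aimed at them. A warp can move $m^{1/\kappa}$ such features separately between the grid points.

## 5. Discussion

For an additive offset, the choice among these designs does not affect the sampling frequency needed for the parametric rate. Once the relation has to be learned, each step from a fixed grid to a random grid, a guided grid and an independent design can change that frequency polynomially.

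Some questions remain open. Theorem 2.4 concerns the least favorable family of a given profile, and particular families can be easier, as Theorem 4.1(a) shows. We have not closed the logarithmic gap at $2\alpha\kappa=1$. The dictionaries can be exponentially large, and we make no claim of computational efficiency for Algorithm 1. Finally, all our grids are set before the target is observed. Scheduling later visits from earlier target measurements might improve Theorem 4.1(b).

## 6. Proofs

We use two standard facts. First, any subset of $\mathcal H_s$, or of $\mathcal H_s\times\mathcal H_s$, is covered in supremum norm by $2^k$ balls of radius $Ck^{-s}$ centered in the subset (Kolmogorov and Tikhomirov, 1959). Second, for $s\le\kappa$, multiplication by an element of $\mathcal H_\kappa$ and composition with a warp are uniformly bounded on $C^s$.

### 6.1. Proof of Theorem 2.2

Condition on the source sample and fix $g_*$.

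*Step 1: interpolation.* The nodes of $P_j$ are at least $1/m$ apart, and $W_j$ has length $(2d+2)/m$. Their Lagrange polynomials are therefore bounded on $W_j$ by $(2d+2)^d$. Also $R_j$ annihilates polynomials of degree at most $d$, and $T_i$ has density $m$ on $I_i$. Hence, for a constant $\Lambda=\Lambda(d)$,
$$\sup_{I_j}|R_ju|\le\Lambda|u|_\infty,\qquad \frac1m\sum_j\mathbb E\,(R_ju(T_j))^2\lesssim|u|_2^2. \tag{6}$$
Write $\bar Y_j=f(T_j)+\xi_j$ and $y_j=R_jf(T_j)+\zeta_j$. Then $\mathbb E\xi_j^2+\mathbb E\zeta_j^2\lesssim1/n$.

*Step 2: reduction to the grid.* The restriction of $\hat f$ to $I_j$ uses only indices of the opposite parity and earlier indices of the same parity. It is therefore independent of $T_j$. Since $\hat f(T_j)-f(T_j)=\hat r(T_j)-y_j+\xi_j$,
$$\mathbb E\|\hat f-f\|^2=\frac1m\sum_j\mathbb E\big(\hat f(T_j)-f(T_j)\big)^2\lesssim\frac1n+\frac1m\,\mathbb E\sum_j\big(\hat r(T_j)-y_j\big)^2. \tag{7}$$

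*Step 3: combining scales.* Say that scale $\eta$ *errs at $j$* if $|p_\eta(T_j)-y_j|>\eta$. Let $M_\eta$ be the number of such $j$.

For a given $j$, let $\eta''$ be the smallest scale such that no scale $\eta\ge\eta''$ errs. The intervals at all these scales contain $y_j$, so $\eta'\le\eta''$ in step 5 of the algorithm. Both $\hat r(T_j)$ and $y_j$ then lie in the interval at scale $\eta''$, and they differ by at most $2\eta''$. Either $\eta''=n^{-1/2}$ or scale $\eta''/2$ errs. Thus
$$\sum_j\big(\hat r(T_j)-y_j\big)^2\le\frac{4m}n+16\sum_\eta\eta^2M_\eta. \tag{8}$$

*Step 4: counting errors.* Fix a scale and a parity. Let $M$ be the number of errors at indices of that parity, and let $M(g)$ be the number of indices of that parity at which $g$ is wrong.

When the scale errs at $j$, every function whose prediction is at the median, or on the side of it away from $y_j$, is wrong. These functions carry at least half of the weight. The total weight is therefore multiplied by at most $3/4$. Hence $\pi(g)2^{-M(g)}\le(3/4)^M$, which gives
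$$M\le3\log_2(1/\pi(g))+3M(g).$$
For the zero function the same weight inequality gives $M\le\log(5/4)/\log(4/3)+3M(0)$. The first term is below one and $M$ is an integer, so $M\le3M(0)$.

Put $z_j=|R_j(g_*-f)(T_j)|+|\zeta_j|$ and $t=\eta/(2\Lambda)$. By (6), a function with $|g-g_*|_\infty\le t$ can be wrong at $j$ only if $z_j>\eta/2$. If $|f|_\infty\le t$, the same is true of the zero function. Adding the two parities and using $M_\eta\le m$, we obtain
$$M_\eta\le3\,\#\{j:z_j>\eta/2\}+6F\Big(\frac\eta{2\Lambda}\Big),\qquad F(t)=\big(m\wedge H_{g_*}(t)\big)\mathbf 1\{t<|f|_\infty\}.$$
The scales are geometric and $F$ is nonincreasing. Therefore
$$\sum_\eta\eta^2M_\eta\lesssim\sum_jz_j^2+\int_0^\infty F(t)\,t\,dt.$$
By (6), $m^{-1}\sum_j\mathbb Ez_j^2\lesssim|f-g_*|_2^2+1/n$. Substituting in (8) and (7) completes the proof. ∎

### 6.2. Proof of Theorem 2.3 and of the upper bounds in Theorem 2.5

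The choice $g_*=f$ bounds the risk by a multiple of $1/n+|f|_\infty^2$. This is the target-only bound.

Next take $g_*=G\hat f_s$, with $G$ the true map. By the Lipschitz property,
$$|f-g_*|_2\lesssim|\delta|_\infty+\|Gf_s-G\hat f_s\|\lesssim m^{-\beta}+\|\hat f_s-f_s\|.$$
Let $k(t)=\#\{0\le k\le m:e_k>t\}$, so $k(t)\ge1$. If $k(t)\le m$, then $e_{k(t)}\le t$ and $H_{g_*}(t)\le2k(t)+3$. In all cases $m\wedge H_{g_*}(t)\le5k(t)$. The integral in Theorem 2.2 is thus at most
$$\frac5{2m}\sum_{k=0}^m(e_k\wedge|f|_\infty)^2\lesssim A_m(e).$$
Use (4) and take the smaller of the two risk bounds. This proves Theorem 2.3.

In Theorem 2.5 the bound on $H_{g_*}$ grows by $\log_2(Kq(q+1))$. This adds a multiple of $m^{-2\alpha-1}\log(2Kq)$. ∎

### 6.3. Proof of the upper bound in Theorem 3.1

**Proposition 6.1.** *Under the independent design, let $\hat g$ be the least squares estimator over a finite set $\mathcal N$ of functions bounded by $L$. Then*
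$$\mathbb E\|\hat g-f\|^2\lesssim\min_{g\in\mathcal N}\|g-f\|^2+\frac{\log|\mathcal N|}N+\frac1n.$$

*Proof.* Put $u=g-f$, $Z_i=X_i-f$ and $\zeta_{ij}=Z_i(T_{ij})+\varepsilon_{ij}$. The estimator minimizes
$$Q(g)=\sum_{i,j}V_{ij},\qquad V_{ij}=u(T_{ij})^2-2u(T_{ij})\zeta_{ij},$$
and $\mathbb EQ(g)=N\|u\|^2$. With $D_{ij}=2L+2|\zeta_{ij}|$ and $0<\lambda\le1$,
$$e^{-\lambda V_{ij}}\le1-\lambda V_{ij}+\lambda^2u(T_{ij})^2D_{ij}^2e^{2LD_{ij}}.$$
Let $\bar U(x)$ be the average over $i,j$ of $\mathbb E[D_{ij}^2e^{2LD_{ij}}\mid X_i,T_{ij}=x]$, and let $\bar Z=n^{-1}\sum_iZ_i$. By Assumption 1, $\mathbb E\bar U(x)\lesssim1$ and $\operatorname{Var}\bar U(x)\lesssim1/n$, uniformly in $x$. Given the curves, the $V_{ij}$ are independent, so
$$\log\mathbb E[e^{-\lambda Q(g)}\mid X]\le\lambda N\big\{-\|u\|^2+2\langle u,\bar Z\rangle+\lambda\langle u^2,\bar U\rangle\big\}.$$
We have $2\langle u,\bar Z\rangle\le\|u\|^2/4+4\|\bar Z\|^2$. Since $|u|\le2L$, we also have $\langle u^2,\bar U\rangle\le C\|u\|^2+\|\bar U-\mathbb E\bar U\|^2$. For a small constant $\lambda$, the expression in braces is therefore at most $-\|u\|^2/2+\Xi$, where
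$$\Xi=4\|\bar Z\|^2+\|\bar U-\mathbb E\bar U\|^2,\qquad\mathbb E\,\Xi\lesssim1/n.$$
Summing over $g$ gives
$$\mathbb E\exp\big\{\lambda\big[N\|\hat g-f\|^2/2-N\Xi-Q(\hat g)\big]\big\}\le|\mathcal N|.$$
Apply Jensen's inequality and $\mathbb EQ(\hat g)\le\min_g\mathbb EQ(g)$. ∎

Condition on the source. Let $\mathcal N$ consist of the functions $G\hat f_s+\delta'$, truncated to $[-L,L]$. Here $G\in\mathcal G_k$, and $\delta'$ ranges over a net of $\mathcal H_\beta$ with $2^{\lceil N^{1/(2\beta+1)}\rceil}$ elements. The risk is
$$\lesssim1/n+N^{-2\beta/(2\beta+1)}+e_k^2+k/N+S.$$
A net of $\mathcal H_\alpha$ gives instead $1/n+N^{-2\alpha/(2\alpha+1)}$. The best of these choices proves the upper bound. ∎

### 6.4. Proof of the upper bounds in Theorem 4.1

The parameters $a$, or $(a,\gamma)$, have nets of size $2^k$ and radius $Ck^{-\kappa}$. So $\mathcal G_{\rm A}$ has profile $Ck^{-\kappa}$ and $\mathcal G_{\rm AP}$ has profile $Ck^{-\kappa(\alpha\wedge1)}$. The bounds on $\mathcal R_{\rm ind}$ follow from Section 6.3.

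*Random grids.* Suppose $\|u\|_{C^\kappa}+\|v\|_{C^s}\lesssim1$ and $\kappa+s\le d$. Let $p,q$ be Taylor polynomials of $u,v$ on $W_j$. The identity $uv-pq=u(v-q)+(u-p)q$ gives
$$|uv|_\infty\lesssim m^{-s}\|u\|_\infty+m^{-\kappa}. \tag{9}$$

For $\mathcal G_{\rm A}$, (9) shows that (2) holds in $|\cdot|_\infty$ with $e_k=C(m^{-\alpha}k^{-\kappa}+m^{-\kappa})$. Hence $A_m(e)\lesssim m^{-2\alpha-1}+m^{-2\kappa}$.

For $\mathcal G_{\rm AP}$ with $\alpha\le1$, apply (5) with $\rho=\alpha\kappa$.

For $\mathcal G_{\rm AP}$ with $\alpha>1$, let $(a_z,\gamma_z)$, $0\le z\le1$, be the line segment between two parameter pairs. Each $\gamma_z$ is a warp. For $u\in\mathcal H_\alpha$,
$$a_1\,u\circ\gamma_1-a_0\,u\circ\gamma_0=(a_1-a_0)\int_0^1u\circ\gamma_z\,dz+(\gamma_1-\gamma_0)\int_0^1a_z\,u'\circ\gamma_z\,dz.$$
Both integrals are bounded in $C^{\alpha-1}$. By (9), we may take $e_k=C(m^{1-\alpha}k^{-\kappa}+m^{-\kappa})$. Splitting the sum in (3) at $k=m^{1/\kappa}$ gives
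$$A_m(e)\lesssim m^{-2\alpha-1+1/\kappa}+m^{-2\kappa}.$$
Theorem 2.3 now yields all the random-grid bounds.

*Algorithm 2.* Condition on the source and fix one interval. Orthonormality and expansion of the determinant give $\int\det[v_a(t_b)]^2d\mu^r=r!$, so step 2 defines a probability density.

Let $\ell_1,\dots,\ell_r\in V$ be the cardinal interpolating functions, and let $C_{ab}$ be the cofactors of $[v_a(t_b)]$. Cramer's rule gives $\|\ell_b\|_\mu^2=\sum_aC_{ab}^2/\det^2$. Each $C_{ab}$ is free of $t_b$, and its square integrates to $(r-1)!$. Thus, for every function $w\ge0$,
$$\mathbb E\big[w(t_b)\|\ell_b\|_\mu^2\big]\le\int w\,d\mu.$$
For $v\in V$ we have $\hat f-v=\sum_b(\bar Y(t_b)-v(t_b))\ell_b$, where $\bar Y(t_b)$ is the target average at $t_b$. Apply Cauchy–Schwarz and take $w=(f-v)^2+C/n$. This gives
$$\mathbb E\|\hat f-v\|_\mu^2\le r^2\big(\|f-v\|_\mu^2+C/n\big),\qquad r\le2d+2.$$
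Now sum over the intervals. Taking $v$ to be a Taylor polynomial of $f$ gives risk $\lesssim1/n+m^{-2\alpha}$. Taking $v=p+q\hat f_s$, with $p,q$ Taylor polynomials of $\delta,a$, gives risk $\lesssim1/n+m^{-2\nu}+S$. Together these give $\Phi(\nu)$. ∎

### 6.5. Tools for the lower bounds

Unless stated otherwise, curves equal their means and errors are $N(0,\tau^2)$. The letter $c$ denotes a sufficiently small positive constant.

Fix a smooth $\phi:\mathbb R\to[0,1]$, supported in $(0,1)$ and equal to one on $[1/4,3/4]$. For a partition into $k$ equal cells $B_i$, put $\phi_i(x)=\phi(kx-i+1)$. Then $\|\sum_i\theta_i\phi_i\|_{C^s}\lesssim k^s$ whenever all $|\theta_i|\le1$.

We use the lemma of Assouad (1983) in the following form. Consider models $\mathbb P_{\omega,\theta}$, where $\theta$ is uniform on a cube $\{0,1\}^k$ and $\omega$ is an independent random index. Let $\theta^i$ be $\theta$ with bit $i$ flipped. Suppose this flip changes $f$ only on a set $B_{\omega,i}$, by at least $\Delta_i$ in squared norm. If these sets are disjoint for each $\omega$, then
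$$\sup\mathbb E\|\hat f-f\|^2\ge\frac14\sum_i\Delta_i\,\mathbb E_{\omega,\theta}\big[1-\mathrm{TV}(\mathbb P_{\omega,\theta},\mathbb P_{\omega,\theta^i})\big]. \tag{10}$$
Indeed, the losses on $B_{\omega,i}$ under $\theta$ and $\theta^i$ sum to at least $\Delta_i/2$. Integrate against the smaller of the two densities and average.

For any guided grid,
$$\mathrm{TV}(\mathbb P_{\omega,\theta},\mathbb P_{\omega,\theta^i})\le\mathrm{TV}(\text{source laws})+\mathbb P_{\omega,\theta}(\text{the grid meets }B_{\omega,i}). \tag{11}$$
To see this, couple the source samples maximally and use the same design randomization and target errors.

Put $k_s=4m$ for guided grids and $k_s=\lceil N^{1/(2s+1)}\rceil$ for the independent design.

**Proposition 6.2.** *Let $k\ge k_s$. Suppose that flipping bit $i$ changes $f$ only on $B_i$, by at most $2ck^{-s}$ pointwise and by $\gtrsim k^{-2s-1}$ in squared norm. Suppose also that the total variation between the source laws is at most $1/4$ on average over $i$. Then the minimax risk is $\gtrsim k^{-2s}$.*

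*Proof.* A grid meets at most a quarter of the cells, so (11) averages to at most $1/2$. Under the independent design, the target Kullback–Leibler divergence is at most $2c^2Nk^{-2s-1}/\tau^2\le2c^2/\tau^2$. By Pinsker's inequality the average total variation is again at most $1/2$. Apply (10). ∎

**Proposition 6.3.** *If $\mathrm{id}\in\mathcal G$, then $\mathcal R_{\rm gui}\gtrsim\Phi(\beta)$ and $\mathcal R_{\rm ind}\gtrsim\Psi(\beta)$.*

*Proof.* Take $f_s=0$ and $f\in\{0,cn^{-1/2}\}$, and add an independent $N(0,\tau^2)$ constant to each target curve. Even the full curves have divergence $c^2/(2\tau^2)$. This gives the term $1/n$.

For the offset term, apply Proposition 6.2 with $k=k_\beta$, $f_s=0$ and $f=ck^{-\beta}\sum_i\theta_i\phi_i$.

For the source term, take $f=f_s=ck^{-\alpha}\sum_i\theta_i\phi_i$ and apply Proposition 6.2 twice.

- With $k=k_\alpha\vee4m_s$, at most a quarter of the flips affect the source law.
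- With $k=k_\alpha\vee\lceil n_s^{1/(2\alpha)}\rceil$, let the source curves be $f_s+\tau\sum_i\xi_i\phi_i$ with independent standard normal $\xi_i$. A flip has source divergence at most $n_sc^2k^{-2\alpha}/(2\tau^2)\le c^2/(2\tau^2)$.

The two bounds together give $k_\alpha^{-2\alpha}\wedge S$. ∎

### 6.6. Proof of Theorem 2.1

Piecewise polynomial interpolation on an equispaced grid gives the upper bound. The lower bound $1/n$ follows as in Proposition 6.3, since $G_10=0$.

Fix any grid. Split $I$ into $2m$ equal intervals carrying rescaled copies $\tilde\phi_i$ of $\phi$, and put $u_\theta=cm^{-\alpha}\sum_i\theta_i\tilde\phi_i$. The set
$$\{\theta\in[-1,1]^{2m}:\ ((G_1-G_2)u_\theta)(T_j)=0\text{ for all }j\le m\}$$
is a nonempty polytope cut from the cube by $m$ linear equations. At any vertex, at least $m$ coordinates equal $\pm1$, so $\|u_\theta\|^2\gtrsim m^{-2\alpha}$.

Take $f_s=u_\theta$ at such a vertex. The targets $G_1f_s$ and $G_2f_s$ lie in $\mathcal H_\alpha$ and give the same data distribution. Their squared distance is at least $c_0^2\|u_\theta\|^2\gtrsim m^{-2\alpha}$. ∎

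### 6.7. Proof of Theorem 2.4 and of the lower bounds in Theorems 2.5 and 3.1

*Theorem 2.4.* By Theorem 2.3 and Proposition 6.3, only the lower bound $A_m(e)$ remains. Use $4m$ cells, indexed cyclically. Put $k_0=\lceil\log_2(4m)\rceil$ and
$$b_i=e_{k_0+i}\wedge m^{-\alpha},\qquad g_{\omega,\theta}=c\sum_{i=1}^m\theta_ib_i\phi_{i+\omega},\qquad\omega\in\{1,\dots,4m\}.$$
Let $\mathcal G$ consist of the identity and the multiplications by $g_{\omega,\theta}$, with $c\le1/L$.

This family has profile $e$. For $k\le k_0$, the identity and the zero map form a net of radius $b_1\le e_k$. For $k>k_0$, retain $\omega$ and the first $k-k_0-1$ bits, and set the other bits to zero. Together with the identity, this gives at most $2^k$ maps and radius at most $e_k$.

Take $f_s=1$, $f=g_{\omega,\theta}$ and $\omega$ uniform. The law of the grid does not depend on $(\omega,\theta)$, so the grid meets $B_{i+\omega}$ with probability at most $1/4$. By (10) and (11), the risk is $\gtrsim m^{-1}\sum_{i=1}^mb_i^2$.

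This sum omits at most $(k_0\wedge m)+1$ terms of the sum in (3), each at most $m^{-2\alpha}$. Since $e_k\ge c_0k^{-p}$, its own first $k_0\wedge m$ terms are each $\gtrsim m^{-2\alpha}$. The bound is therefore $\gtrsim A_m(e)$. ∎

*Theorem 2.5.* Let $K\ge2$ and $k=m\wedge\lfloor\log_2K\rfloor$. Among $4m$ cells, choose the $k$ that the random grid is least likely to meet. Their average probability of being met is at most $1/4$. Let the source means include all $2^k$ functions $cm^{-\alpha}\sum_i\theta_i\phi_i$ on these cells, and let $f$ be one of them. The source law does not depend on which one. Then (10) and (11) give the bound $km^{-2\alpha-1}$. ∎

*Theorem 3.1.* Only the term $E_N(e)$ remains. Let $k$ be the largest positive integer with $k\le N^{1/(2\alpha+1)}$ and $e_k^2\ge k/N$. If there is none, then $E_N(e)\le2/N\lesssim1/n$. Otherwise, maximality gives $E_N(e)\le2(k+1)/N$.

With $k$ cells, put $g_\theta=c\sqrt{k/N}\sum_i\theta_i\phi_i$. This lies in $\mathcal H_\alpha$, because $\sqrt{k/N}\le k^{-\alpha}$. Let $\mathcal G$ consist of the identity and the multiplications by $g_\theta$. It has profile $e$: use the identity and the zero map at indices up to $k$, and the whole family afterwards.

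Take $f_s=1$ and $f=g_\theta$. Each flip has $\Delta_i\asymp1/N$ and divergence at most $c^2/(2\tau^2)$. Hence (10) gives the bound $k/N$. ∎

### 6.8. Proof of the lower bounds in Theorem 4.1

Both families contain the identity and the zero map. Theorem 2.1 therefore gives $\mathcal R_{\rm fix}$, and Proposition 6.3 gives $\Phi(\beta)$ and $\Psi(\beta)$.

*The exponent $\nu$.* Take $f_s=1$ and $a=ck^{-\kappa}\sum_i\theta_i\phi_i$ with $k=k_\kappa$. The target lies in $\mathcal H_\alpha$ because $\kappa\ge\alpha$. Proposition 6.2 applies with $s=\kappa$.

For $\mathcal G_{\rm AP}$ with $\alpha<1$, put $k=k_{\alpha\kappa}$ and $h=ck^{-\kappa}$, and take
$$f_s(x)=ch^\alpha\sin(\pi x/h),\qquad\gamma_\theta(x)=x+h\sum_i\theta_i\phi_i(x),\qquad f=f_s\circ\gamma_\theta.$$
For small $c$, each $\gamma_\theta$ is a warp and $f,f_s\in\mathcal H_\alpha$. Flipping bit $i$ reverses the sign of $f$ on the middle half of $B_i$, whose length is at least $h$. Thus $\Delta_i\gtrsim h^{2\alpha}/k$, and Proposition 6.2 applies with $s=\alpha\kappa$. This establishes $\Phi(\nu)$ and $\Psi(\nu)$ in both parts.

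*Aliasing in (a).* A random grid meets some cell $B_i$, out of $4m$, with probability at most $1/4$. Take $f_s=cm^{-\alpha}\phi_i$ and $a\in\{0,1\}$. Then (10) and (11) give the bound $m^{-2\alpha-1}$.

*Aliasing in (b).* Fix a small constant $\omega_0\le1/4$, and then choose $c\le\omega_0/4$. Put
$$k=\lceil m^{1/\kappa}\rceil,\qquad w=\frac1{4k},\qquad h=\frac cm,\qquad x_i=\frac14+\Big(i-\frac12\Big)w\quad(i\le k).$$
Then $h\le w/4$ and $hw^{-\kappa}\le8^\kappa c$. With $\omega$ uniform on $[0,\omega_0]$, define
$$f_s(x)=ch^\alpha\sum_i\phi\Big(\frac{x-x_i}h\Big),\qquad\psi_\theta(x)=x+h\sum_i\theta_i\,\phi\Big(\frac{x-x_i}w+\frac12\Big),\qquad\chi_\omega(x)=x-\omega\phi(x).$$
The map $\gamma=\psi_\theta\circ\chi_\omega$ fixes $0$ and $1$. It is within $C(\omega_0+c)$ of the identity in $C^\kappa$, so it is a warp.

The bijection $\psi_\theta$ is translation by $\theta_ih$ on $|x-x_i|\le w/4$. The bijection $\chi_\omega$ is translation by $-\omega$ on $[1/4,3/4]$. Therefore
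$$f(x)=f_s(\gamma(x))=ch^\alpha\sum_i\phi\Big(\frac{x-\omega-x_i}h+\theta_i\Big),$$
and $f,f_s\in\mathcal H_\alpha$.

Flipping bit $i$ moves one bump between the two halves of $B_{\omega,i}=(\omega+x_i-h,\ \omega+x_i+h)$. Hence $\Delta_i\asymp h^{2\alpha+1}$. The source law does not depend on $(\omega,\theta)$, so a guided grid is independent of $\omega$. It meets $B_{\omega,i}$ with probability at most $2hm/\omega_0\le1/2$. By (10) and (11),
$$\mathcal R_{\rm gui}(\mathcal G_{\rm AP})\gtrsim kh^{2\alpha+1}\asymp m^{-(2\alpha+1-1/\kappa)}.\qquad∎$$
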